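# Central symmetry and the feasibility of consistent systems of convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider constraints $y_i-y_j\in T_{ij}$ over an arbitrary index set, where the sets are compact and convex and satisfy $T_{ji}=-T_{ij}$ and $T_{ik}\subseteq T_{ij}+T_{jk}$. Let the sets be Minkowski sums of affine images of one compact convex set $K\subseteq\mathbb R^d$, or limits of such sums. We prove that all these systems are feasible if and only if $K$ is centrally symmetric. The same condition decides whether all odd homogeneous convex multivalued maps with such values have linear selections. If $K$ is not centrally symmetric, then already in the plane there are arbitrarily large systems whose proper subsystems are all feasible, but which stay infeasible when every set is enlarged to its affine hull. There is also a map of the above kind from $\mathbb R^4$ to $\mathbb R^6$ for which even the affine hulls of the values have no linear selection.

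**Keywords** System of convex constraints · Existence of feasible points · Convex multivalued map · Linear selection · Minkowski class · Central symmetry

## 1 Introduction

Fix an index set $I$ of any cardinality, an index $i_0\in I$ and a real Hausdorff locally convex space $V$. A *system* is a family $(T_{ij})_{i,j\in I}$ of nonempty compact convex subsets of $V$ with $T_{ii}=\{0\}$ and $T_{ji}=-T_{ij}$. We call it *consistent* if
$$T_{ik}\subseteq T_{ij}+T_{jk}\quad\text{for all } i,j,k\in I.\tag{1}$$
For $h:V^I\to\mathbb R$, the program with a system of convex constraints (PSCC) of type I is

**PSCC I:** $\min h(y)$ such that $y_{i_0}=0$ and $y_i-y_j\in T_{ij}$ for all $i,j\in I$.

The normalization $y_{i_0}=0$ does not affect feasibility. Condition (1) says that admissible values of two variables can always be completed by an admissible value of any third variable.

If $c_{ij}$ is the support function of $T_{ij}$, the program becomes a semi-infinite program with a system of equilibrium constraints:

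**SIP:** $\min h(y)$ such that $y_{i_0}=0$ and $c_{ij}(v)-\langle v,y_i-y_j\rangle\ge0$ for all $v\in V^*$ and $i,j\in I$.

For example, let $y_i$ be the price vector at market $i$ and $c_{ij}(v)$ the cost of moving the bundle $v$ from $j$ to $i$. The constraints say that no shipment is profitable, and (1) says that a detour never lowers a cost. If $V=\mathbb R$, consistency implies feasibility by a classical shortest path argument (see [1]).

The second problem is the homogeneous counterpart of the first. Let $E$ be a real vector space. Following Ioffe [7], we call a map $T:E\multimap V$ with nonempty compact convex values an *odd fan* if
$$T(x+x')\subseteq T(x)+T(x'),\qquad T(\lambda x)=\lambda T(x)\qquad(x,x'\in E,\ \lambda\in\mathbb R).$$
These are the convex multivalued maps of Lin [11, Definition 2.1] that are homogeneous for all real scalars. The program of type II asks for a best linear selection:

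**PSCC II:** $\min h(L)$ such that $L:E\to V$ is linear and $Lx\in T(x)$ for all $x\in E$.

Lin [11] and Lin and Still [12] pointed out that work on equilibrium constraints tends to take feasibility for granted, and they gave sufficient conditions for it. Lemma 4.4 and Theorem 4.4 of [11] require constraint maps that are both convex and concave. An odd fan that is also concave is a linear map. Feasibility of PSCC II therefore means that concavity can be obtained by passing to a smaller odd fan.

The closest earlier work is as follows.

- Nachbin [15] and Ioffe [6] identified the exact condition on a family of sets under which every partial linear selection *extends*. It is the binary intersection property, which among finite-dimensional balls holds only for parallelotopes.
- Protasov [16] determined the pairs of spaces for which all continuous subadditive maps, not assumed odd, have linear selections. Zaslavskii [18] treated superlinear maps.
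- In projective language, Khovanskii and Novikov conjectured that every odd fan between finite-dimensional spaces has a linear selection [8]. They proved this for $E=V=\mathbb R^2$ [9]. They also gave a non-homogeneous convex map with segments as values and no affine selection [10].

We determine the exact condition on the shape of the sets for a feasible point to *exist*. For a nonempty compact convex $K\subseteq\mathbb R^d$, let $\mathcal M_m(K)$ consist of the finite Minkowski sums of images of $K$ under affine maps $\mathbb R^d\to\mathbb R^m$. Let $\overline{\mathcal M}_m(K)$ be its Hausdorff closure. Theorem 4.3 shows that all consistent systems with sets in these classes are feasible exactly when $K$ is centrally symmetric, and likewise for odd fans.

Sufficiency is short and holds in every locally convex space (Theorems 3.1 and 4.1). The main work is the converse (Theorems 3.2 and 4.2). For every $K$ that is not centrally symmetric, infeasibility can persist under every dilation of the sets, even when they are almost ellipsoids. For type I this happens in the plane, and it cannot be detected by testing subsystems of any bounded size.

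## 2 Preliminaries

For a nonempty compact convex set $A$, let $s_A(\xi)=\max_{y\in A}\langle\xi,y\rangle$. Write $s_A=w_A+o_A$, with $w_A$ even and $o_A$ odd. Then $A\subseteq B$ if and only if $s_A\le s_B$, and $A$ is centrally symmetric with center $a$ if and only if $o_A=\langle\cdot,a\rangle$. We write $A-B$ for $A+(-B)$ and $\operatorname{aff}A$ for the affine hull.

If $P:\mathbb R^m\to\mathbb R^d$ is linear, then $s_K\circ P$ is the support function of $P^{\mathsf T}K$. If $K$ is not a point, $\mathcal M_m(K)$ contains every segment.

**Definition 2.1** A set $A\subseteq\mathbb R^m$ is *$\varepsilon$-ellipsoidal* if $a+(1-\varepsilon)B\subseteq A\subseteq a+(1+\varepsilon)B$ for some point $a$ and some linear image $B$ of a Euclidean unit ball.

We use three classical theorems.

**Theorem 2.1** (Markov–Kakutani, see [2]) *A commuting family of continuous affine self-maps of a nonempty compact convex subset of a Hausdorff locally convex space has a common fixed point.*

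**Theorem 2.2** (Fréchet [5]) *Put $\Delta_uf=f(\cdot+u)-f$. If $f:\mathbb R^d\to\mathbb R$ is continuous and $\Delta_{u_1}\cdots\Delta_{u_r}f=0$ for all $u_1,\dots,u_r$, then $f$ is a polynomial.*

**Theorem 2.3** (Fan [3]) *Let $F$ be a nonempty compact convex subset of a Hausdorff topological vector space. Let $f:F\times F\to\mathbb R$ be upper semicontinuous in the first variable and quasiconvex in the second, with $f(y,y)\ge0$ for all $y$. Then some $y\in F$ satisfies $f(y,v)\ge0$ for all $v\in F$.*

The next two lemmas show what a single asymmetric set can generate. They are in the spirit of the results of Schneider and Schuster [17] on Minkowski classes.

**Lemma 2.1** *Suppose that $K$ is not centrally symmetric. Let $\xi_1,\dots,\xi_J\in\mathbb R^2$ be nonzero and pairwise non-parallel, and let $\gamma_1,\dots,\gamma_J\in\mathbb R$. Then some $A\in\mathcal M_2(K)$ has $o_A(\xi_j)=\gamma_j$ for all $j$.*

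*Proof* We have $o_{A+B}=o_A+o_B$ and $o_{\lambda A}=\lambda o_A$ for all real $\lambda$. So the attainable vectors $(o_A(\xi_j))_j$ form a linear subspace. If it is proper, there is $\mu\ne0$ with
$$\sum_j\mu_j\,o_K(P\xi_j)=0\quad\text{for every linear }P:\mathbb R^2\to\mathbb R^d.$$
We may assume $\mu_1\neq0$. Given $u_2,\dots,u_J\in\mathbb R^d$, let $N_j$ be the linear map with $N_j\xi_1=u_j$ and $N_j\xi_j=0$. Take successive differences in $P$ with increments $N_2,\dots,N_J$. This removes every term except the first and gives $\Delta_{u_2}\cdots\Delta_{u_J}o_K=0$. By Theorem 2.2, $o_K$ is a polynomial. It is homogeneous of degree one, hence linear, a contradiction. ∎

**Lemma 2.2** *Suppose that $K$ is not centrally symmetric, and let $k\ge1$ and $c>0$. There is $C_0$ with the following property. If $C\ge C_0$ and $G$ is a cubic form on $\mathbb R^k$ with $|G(u)|\le c|u|^3$, then*
$$u\mapsto C|u|+G(u)/|u|^2,$$
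*with value $0$ at $u=0$, is the support function of a member of $\overline{\mathcal M}_k(K)$.*

*Proof* For $k=1$ the set is a segment. Let $k\ge2$, and let $\mathcal H$ be the space of spherical harmonics of degree 3 on $S^{k-1}$.

We first find $A\in\mathcal M_k(K)$ such that the orthogonal projection $Y_0$ of $s_A$ onto $\mathcal H$ is nonzero. Since $o_K$ is homogeneous but not linear, it fails to be additive on some plane. Hence $f=o_K\circ P_0$ is nonlinear for some real-linear $P_0:\mathbb C\to\mathbb R^d$. As $f$ is real and odd, one of the numbers
$$f_j=\int_{|z|=1}f(z)z^{-3-2j}\,d\theta\qquad(j\ge0)$$
is nonzero.

For complex $|\tau|<1$ put $B_\tau z=z-\tau\bar z$. If a function is positively homogeneous of degree $-2$, composing it with $B_\tau$ divides its integral over the unit circle by $\det B_\tau$. Therefore
$$\frac1{\det B_\tau}\int_{|z|=1} f(B_\tau^{-1}z)z^{-3}\,d\theta=\int_{|z|=1} f(z)(z-\tau\bar z)^{-3}\,d\theta=\sum_{j\ge0}\binom{j+2}2f_j\tau^j .$$
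Choose $\tau$ for which this number is nonzero. Put $Pu=P_0B_\tau^{-1}(u_1+\mathrm iu_2)$ and $A=P^{\mathsf T}K$. Using polar coordinates for $(u_1,u_2)$, we see that the integral of $s_A(u)(u_1-\mathrm iu_2)^3$ over $S^{k-1}$ is a positive multiple of that number. Thus $Y_0\ne0$.

Let $dQ$ be the Haar probability measure on $O(k)$. For $Y\in\mathcal H$ put
$$\psi_Y(Q)=\frac{\dim\mathcal H}{\|Y_0\|_2^2}\,\langle Y,Y_0\circ Q^{-1}\rangle .$$
The spaces of spherical harmonics are pairwise inequivalent, absolutely irreducible representations of $O(k)$. Schur's orthogonality relations therefore give $\int\psi_Y(Q)s_{QA}\,dQ=Y$ on the sphere. Also, $\int s_{QA}\,dQ$ is a constant $\beta>0$ there.

On the sphere, $G=Y+\langle a,\cdot\rangle$ with $Y\in\mathcal H$ bounded in terms of $c$ and $k$. Hence $C/\beta+\psi_Y\ge0$ for all $C$ above some $C_0$ independent of $G$. Then
$$C+Y=\int\big(C/\beta+\psi_Y(Q)\big)s_{QA}\,dQ$$
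is a uniform limit of support functions of finite sums $\sum_\nu t_\nu Q_\nu A$ with $t_\nu\ge0$. Translating by $a$ completes the proof. ∎

## 3 Programs with systems of convex constraints of type I

**Lemma 3.1** *Let $A,A',B\subseteq V$ be nonempty, compact and convex, with $A\subseteq A'+B$ and $A'\subseteq A-B$. If $A$ and $A'$ are centrally symmetric with centers $a$ and $a'$, then $a-a'\in B$.*

*Proof* Evaluate the first inclusion at $\xi\in V^*$ and the second at $-\xi$:
$$\langle\xi,a-a'\rangle+w_A(\xi)-w_{A'}(\xi)\le s_B(\xi),\qquad \langle\xi,a-a'\rangle+w_{A'}(\xi)-w_A(\xi)\le s_B(\xi).$$
Adding gives $\langle\xi,a-a'\rangle\le s_B(\xi)$ for all $\xi$. ∎

**Theorem 3.1** *Let $(T_{ij})$ be a consistent system in $V$ in which every set $T_{ii_0}$ is centrally symmetric. Then the centers $y_i$ of these sets form a feasible point of PSCC I.*

*Proof* By (1), Lemma 3.1 applies with $A=T_{ii_0}$, $A'=T_{ji_0}$ and $B=T_{ij}$. ∎

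**Corollary 3.1** *In Theorem 3.1, let $F$ be the feasible set, let $h$ be lower semicontinuous, and let $f$ be as in Theorem 2.3. Then the program*
$$\min h(y)\ \text{ such that } y\in F \text{ and } f(y,v)\ge0\text{ for all }v\in F$$
*has a solution. In particular, PSCC I has a solution.*

*Proof* $F$ is a nonempty closed convex subset of the compact set $\prod_iT_{ii_0}$. The additional constraints define a closed subset of $F$, which is nonempty by Theorem 2.3. For the last statement take $f=0$. ∎

We now prepare the converse. The construction uses a stress on a planar graph, as in Maxwell's reciprocal figures [14]. The use of segments as constraint sets follows the example in [10].

Let $n\ge4$. Let $\Gamma$ be the prism graph with vertex set $I=\{t_j,b_j:j\in\mathbb Z_n\}$ and edges $t_jt_{j+1}$, $b_jb_{j+1}$ and $t_jb_j$. Every vertex has three neighbours, and there are no triangles.

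Label the $n+2$ points $(2^\nu,4^\nu)$, $1\le \nu\le n+2$, as $z_+$, $z_-$ and $z_j$ ($j\in\mathbb Z_n$). The lines through pairs of these points have distinct slopes. For adjacent vertices $p,q$ define $\xi_{pq}=-\xi_{qp}\in\mathbb R^2$ by
$$\xi_{t_jt_{j+1}}=z_j-z_+,\qquad \xi_{b_jb_{j+1}}=z_--z_j,\qquad \xi_{t_jb_j}=z_{j-1}-z_j .$$
Different edges receive non-parallel vectors, and $\sum_q\xi_{pq}=0$ at every vertex $p$.

For an edge $e=pq$, let $\xi_e$ denote either of $\pm\xi_{pq}$, and define
$$\ell_e(y)=\langle\xi_{pq},y_p-y_q\rangle,\qquad y\in(\mathbb R^2)^I .$$
This functional does not depend on the order of $p$ and $q$. Let $R$ be the span of the $\ell_e$.

**Lemma 3.2** *We have $\sum_e\mu_e\ell_e=0$ if and only if $\mu$ is constant. Moreover, let $S\subseteq I$ with $|S|\le3$, and let $\ell\in R$ depend only on the variables $y_p$, $p\in S$.*

1. *If $S$ is not the set of neighbours of a vertex, then $\ell$ is a linear combination of the $\ell_e$ with $e\subseteq S$.*
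2. *If $S$ is the set of neighbours of $v$, then $\ell$ is a multiple of $\sum_{p\in S}\langle\xi_{pv},y_p\rangle$.*

*Proof* The coefficient of $y_p$ in $\sum_e\mu_e\ell_e$ is $\sum_q\mu_{pq}\xi_{pq}$. It vanishes exactly when $\mu$ takes the same value on the three edges at $p$. The first statement follows because $\Gamma$ is connected.

One of the two $n$-cycles of $\Gamma$ contains at most one vertex of $S$, so what remains of it in $\Gamma-S$ is connected. Every remaining arc of the other cycle is joined to it by an edge $t_jb_j$, unless the arc is a single vertex whose three neighbours form $S$. Thus $\Gamma-S$ is connected in case 1. In case 2 it consists of $v$ and one other component.

Write $\ell=\sum\mu_e\ell_e$. For each component of $\Gamma-S$, $\mu$ is constant on the edges that meet it. Subtracting a constant, we may assume that $\mu$ vanishes on the edges meeting the component that contains the rest of the first cycle. In case 1, only edges inside $S$ remain. In case 2, $S$ contains no edge, so only the three edges at $v$ remain, with equal weights. ∎

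Let $\Phi=\{y:\ell_e(y)=0\text{ for all }e\}$, with the Euclidean norm. A linear functional vanishes on $\Phi$ exactly when it lies in $R$. For $p\ne q$ and $\xi\in\mathbb R^2$, let $a_{pq}(\xi)\in\Phi^*$ be the functional $y\mapsto\langle\xi,y_p-y_q\rangle$. Then $g_{pq}(\xi)=\|a_{pq}(\xi)\|$ is the support function of
$$D_{pq}=\{y_p-y_q:y\in\Phi,\ |y|\le1\}.$$
Apply Lemma 3.2 with $S=\{p,q\}$. If $pq$ is not an edge, then $a_{pq}$ is injective and $D_{pq}$ is a nondegenerate ellipse. If $pq$ is an edge, then the kernel of $a_{pq}$ is $\mathbb R\xi_{pq}$ and $D_{pq}$ is a nondegenerate segment orthogonal to $\xi_{pq}$.

For a three-element set $S$, let $\Xi_S$ be the set of unit vectors parallel to $\xi_e$ for some edge $e\subseteq S$. Put $\delta_S(\xi)=\operatorname{dist}(\xi,\Xi_S)$, and $\delta_S=1$ if $\Xi_S$ is empty.

**Lemma 3.3** *There is $\kappa>0$ such that, for all distinct $p,q,r$ and all unit vectors $\xi$,*
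$$g_{pq}(\xi)+g_{qr}(\xi)-g_{pr}(\xi)\ge\kappa\,\delta_{\{p,q,r\}}(\xi).$$

*Proof* Put $S=\{p,q,r\}$, and note that $a_{pr}=a_{pq}+a_{qr}$.

First let $\xi\notin\Xi_S$. A nontrivial relation between $a_{pq}(\xi)$ and $a_{qr}(\xi)$ would give a nonzero $\ell\in R$, supported on $S$, whose coefficient vectors are all multiples of $\xi$. This is impossible in case 2 of Lemma 3.2, where the three coefficients are pairwise non-parallel. In case 1, the edges with nonzero weight form a path. The coefficient at an end of that path is a nonzero multiple of some $\xi_e$ with $e\subseteq S$, which is again impossible. So the two functionals are independent, and the triangle inequality at $\xi$ is strict.

Now let $\xi_0\in\Xi_S$ be parallel to $\xi_{uv}$, where $S=\{u,v,w\}$. Let $\xi_0^\perp$ be a unit normal to $\xi_0$. Then $a_{uv}(\xi)=tb$, where $t=\langle\xi,\xi_0^\perp\rangle$ and $b=a_{uv}(\xi_0^\perp)\neq0$.

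We claim that $b$ and $a_{vw}(\xi_0)$ are independent. A relation $\alpha b+\beta a_{vw}(\xi_0)=0$ gives $\ell\in R$, supported on $S$, with coefficient $-\beta\xi_0$ at $w$. Since $S$ contains an edge, case 1 of Lemma 3.2 applies. The vertex $w$ lies on at most one edge inside $S$, and the vector of that edge is not parallel to $\xi_0$. Hence $\beta=0$, and then $\alpha=0$.

For $\xi$ near $\xi_0$, put $a=a_{vw}(\xi)$. Then
$$\|a+tb\|=\|a\|+t\langle a,b\rangle/\|a\|+O(t^2),$$
and $|\langle a,b\rangle|/\|a\|$ stays below $\|b\|$ by a fixed positive amount. So all three triangle inequalities among $\|tb\|$, $\|a\|$ and $\|a+tb\|$ have slack at least a positive multiple of $|t|$. Near $\xi_0$, $|t|$ is comparable to $\delta_S(\xi)$. Compactness of the circle completes the proof. ∎

**Theorem 3.2** *Suppose that $K$ is not centrally symmetric, and let $n\ge4$ and $0<\varepsilon<1$. There is a consistent system with $2n$ indices, whose sets are $\varepsilon$-ellipsoidal members of $\mathcal M_2(K)$, such that:*

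1. *no $y$ satisfies $y_p-y_q\in\operatorname{aff}T_{pq}$ for all $p,q$;*
2. *the restriction to every proper subset of the indices is feasible.*

*Proof* **The asymmetric parts.** Fix an edge $e$. Since $\Gamma$ has no triangles, the five edges equal or adjacent to $e$ form a tree. So there are numbers $\gamma_p^e$, $p\in I$, with $\gamma^e_p-\gamma^e_q=\langle\xi_{pq},\xi_e\rangle$ on each of these five edges $pq$. By Lemma 2.1 there are sets $A_p\in\mathcal M_2(K)$ with $o_{A_p}(\xi_e)=\gamma_p^e$ for all edges $e$. Write $o_p=o_{A_p}$ and $w_p=w_{A_p}$. Then
$$o_p(\xi)-o_q(\xi)=\langle\xi_{pq},\xi\rangle\quad\text{if }\xi\in\mathbb R\xi_e\text{ and the edge }pq\text{ is equal or adjacent to }e.\tag{2}$$

**The sets.** For a function on the unit circle, let $\|\cdot\|_*$ be the larger of its sup norm and its Lipschitz constant. Choose $0<\eta\le\kappa/3$ such that $\eta\le\varepsilon g_{pq}$ on the circle for all non-adjacent $p\ne q$.

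Let $\Theta=-\Theta$ be a finite set of unit vectors containing every $\xi_e/|\xi_e|$. For a positively homogeneous function $f$, let $\tilde f$ agree with $f$ on $\Theta$ and be linear on each sector between consecutive vectors of $\Theta$.

For non-adjacent $p\neq q$, $\tilde g_{pq}$ is the support function of a polygon circumscribed about the ellipse $D_{pq}$. It has a strictly convex break along every ray of $\Theta$. As the mesh of $\Theta$ tends to zero, its gradient converges uniformly to that of $g_{pq}$. Fix $\Theta$ so fine that $\|\tilde g_{pq}-g_{pq}\|_*\le\eta/2$ for all such pairs.

For large $C$, the function $C\tilde g_{pq}-\tilde w_p-\tilde w_q$ is even and piecewise linear, with a convex break along every ray. It is therefore the support function of a polygon $Z_{pq}=Z_{qp}=-Z_{pq}$. This polygon is a finite sum of segments, so it belongs to $\mathcal M_2(K)$. Define $T_{pp}=\{0\}$ and, for $p\neq q$,
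$$T_{pq}=\begin{cases}\xi_{pq}+C\,D_{pq}&\text{if }pq\text{ is an edge},\\ A_p-A_q+Z_{pq}&\text{otherwise}.\end{cases}$$
These sets lie in $\mathcal M_2(K)$, and $T_{qp}=-T_{pq}$.

Write the support function of $T_{pq}$ as $Cg_{pq}+\rho_{pq}$. On edges, $\rho_{pq}=\langle\xi_{pq},\cdot\rangle$. For the other pairs,
$$\rho_{pq}=C(\tilde g_{pq}-g_{pq})+(w_p-\tilde w_p)+(w_q-\tilde w_q)+o_p-o_q.\tag{3}$$
Thus $\|\rho_{pq}\|_*\le\eta C$ for all pairs once $C$ is large. For non-adjacent pairs this gives
$$(1-\varepsilon)CD_{pq}\subseteq T_{pq}\subseteq(1+\varepsilon)CD_{pq}.\tag{4}$$
The remaining sets are segments or points, so all the sets are $\varepsilon$-ellipsoidal.

**Consistency.** Inclusion (1) is trivial when two indices coincide. Let $S=\{p,q,r\}$ have three elements, and let $\xi\in\Xi_S$. For all distinct $u,v\in S$ we have $\rho_{uv}(\xi)=o_u(\xi)-o_v(\xi)$. For a non-adjacent pair this follows from (3), because $\xi\in\Theta$. For an edge it follows from (2), because any two edges inside $S$ are equal or adjacent.

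Hence $\rho_{pq}+\rho_{qr}-\rho_{pr}$ vanishes on $\Xi_S$. Its absolute value on the circle is therefore at most $3\eta C\delta_S\le\kappa C\delta_S$. If $\Xi_S$ is empty, the same bound follows from the sup norm. Lemma 3.3 now gives $T_{pr}\subseteq T_{pq}+T_{qr}$.

**Statement 1.** For an edge $e=pq$, the condition $y_p-y_q\in\operatorname{aff}T_{pq}$ means $\ell_e(y)=|\xi_e|^2$. These equations cannot all hold, because $\sum_e\ell_e=0$.

**Statement 2.** Fix an edge $e_0$. By Lemma 3.2, the $\ell_e$ with $e\ne e_0$ are independent. Choose $y$, independently of $C$, with $\ell_e(y)=|\xi_e|^2$ for all $e\ne e_0$. On each of these edges, $y_p-y_q-\xi_{pq}$ is orthogonal to $\xi_{pq}$, so it lies in $CD_{pq}$ for large $C$. By (4), the constraints of the non-adjacent pairs also hold for large $C$.

There are finitely many choices of $e_0$, so one $C$ serves for all of them. Deleting an index deletes an edge, and statement 2 follows. ∎

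**Remark** The dimension two is the least possible, since intervals are centrally symmetric.

**Remark** Fefferman and Shvartsman [4] proved a finiteness principle for Lipschitz selections: solvability on subsets of bounded size implies solvability with a larger Lipschitz constant. Theorem 3.2 shows that there is no such principle for consistent planar systems, because every dilation of $T_{pq}$ about one of its points lies in $\operatorname{aff}T_{pq}$.

## 4 Programs with systems of convex constraints of type II

A point $x_0$ is *algebraically interior* to $U\subseteq E$ if, for each $x\in E$, we have $x_0+tx\in U$ for all small $t>0$. The second half of the next proof is the known linearization by averaging over translations; compare Lindenstrauss [13] and Protasov [16].

**Theorem 4.1** *Let $T:E\multimap V$ be an odd fan. Suppose that $T(x)$ is centrally symmetric for all $x$ in a set $U$ with an algebraically interior point. Then $T$ has a linear selection. If $h$ is lower semicontinuous for pointwise convergence, PSCC II has a solution.*

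*Proof* Let $F$ be the set of all $y\in\prod_{x\in E}T(x)$ with $y(x)-y(x')\in T(x-x')$ for all $x,x'$. It is compact and convex.

Let $x_0$ be algebraically interior to $U$, and let $N\subseteq E$ be finite with $0\in N$. Choose $t>0$ with $x_0+tN\subseteq U$. For $x\in N$, the set $T(x_0/t+x)$ has a center $a(x)$. Lemma 3.1 gives $a(x)-a(x')\in T(x-x')$. So $y(x)=a(x)-a(0)$ satisfies all the constraints on $N$. By compactness, $F\ne\emptyset$.

The maps $y\mapsto y(\cdot+z)-y(z)$, $z\in E$, are commuting continuous affine self-maps of $F$. By Theorem 2.1 they have a common fixed point $L$, which is an additive selection of $T$. For $\xi\in V^*$, the additive function $t\mapsto\langle\xi,L(tx)\rangle$ is bounded on $[0,1]$, because $L(tx)\in tT(x)$. It is therefore linear, and so is $L$.

Finally, the linear selections form a closed subset of $F$, so $h$ attains its minimum on them. ∎

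The example in [10] shows that this theorem has no analogue for affine selections of general convex maps on a line.

For the converse we need a second construction, because a fan must satisfy the inclusion at every point of a vector space. Let
$$X=\Big\{x\in\mathbb R^5:\sum_vx_v=0\Big\},$$
and let $W$ be the space of antisymmetric $5\times5$ matrices with zero row sums. Both carry the Euclidean norm, and $\dim X=4$, $\dim W=6$. Write $\xi_v$ for row $v$ of $\xi\in W$, and $\mathbf e_v$ for the standard basis vectors of $\mathbb R^5$.

For each of the ten pairs $i=\{a,b\}\subseteq\{1,\dots,5\}$, choose an even permutation $(a,b,p,q,r)$ of $(1,\dots,5)$. Put $x^i=\mathbf e_a-\mathbf e_b$. Let $\xi^i\in W$ have entries $1$ at $(p,q),(q,r),(r,p)$, entries $-1$ at the transposed positions, and zeros elsewhere. The tensor $x^i\otimes\xi^i$ does not depend on the permutation chosen. Put
$$d_i(x)=\operatorname{dist}(x,\mathbb Rx^i),\qquad d_i(\xi)=\operatorname{dist}(\xi,\mathbb R\xi^i),\qquad g(x,\xi)=\Big(\sum_{v\ne w}x_v^2\,\xi_{vw}^2\Big)^{1/2}.$$
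Below, $c$ denotes positive constants that do not depend on $x$ or $\xi$ and may change from one occurrence to the next.

**Lemma 4.1** *We have $\sum_i\mu_i\,x^i\otimes\xi^i=0$ if and only if $\mu$ is constant.*

*Proof* A coordinate $x_a\xi_{pq}$ with $a\in\{p,q\}$ vanishes on all ten tensors. Let $a,p,q$ be distinct, and name the other two indices $b,r$ so that $(a,b,p,q,r)$ is even. Then the coordinate $x_a\xi_{pq}$ of the sum equals $\mu_{\{a,b\}}-\mu_{\{a,r\}}$. So the sum vanishes exactly when $\mu$ agrees on any two pairs that meet. ∎

**Lemma 4.2** *For each $x\in X$ there is a pair $i$ such that*
$$|x|\,d_i(\xi)+d_i(x)\,|\xi|\le c\,g(x,\xi)\tag{5}$$
*for all $\xi\in W$. Likewise, for each $\xi\in W$ there is a pair $i$ such that (5) holds for all $x\in X$.*

*Proof* Let $i=\{a,b\}$ and $v\notin i$. A matrix in $W$ whose rows $a$ and $b$ vanish is a multiple of $\xi^i$, and a matrix in $W$ with three zero rows is zero. Hence
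$$d_i(\xi)\le c(|\xi_a|+|\xi_b|),\qquad |\xi|\le c(|\xi_a|+|\xi_b|+|\xi_v|).$$
Similarly,
$$d_i(x)\le c\max_{w\notin i}|x_w|,\qquad |x|\le c\max_{w\ne a}|x_w|.$$
Also $|x_w||\xi_w|\le g(x,\xi)$ for every $w$.

Given $x$, let $|x_a|\ge|x_b|\ge|x_v|$ be its three largest coordinates in absolute value. Then $|x|\le c|x_b|$ and $d_i(x)\le c|x_v|$. The two estimates for $\xi$ give (5).

Given $\xi$, let $|\xi_a|\le|\xi_b|\le|\xi_v|$ be the three smallest row norms. Then $d_i(\xi)\le c|\xi_w|$ for all $w\ne a$, and $|\xi|\le c|\xi_w|$ for all $w\notin i$. The two estimates for $x$ give (5). ∎

In particular, $g(x,\xi)=0$ exactly when $x=0$, or $\xi=0$, or $(x,\xi)=(\alpha x^i,\beta\xi^i)$ for some $i,\alpha,\beta$.

**Theorem 4.2** *Suppose that $K$ is not centrally symmetric, and let $0<\varepsilon<1$. There is an odd fan $T:\mathbb R^4\multimap\mathbb R^6$, whose values are $\varepsilon$-ellipsoidal members of $\overline{\mathcal M}_6(K)$, such that no linear map $L$ satisfies $Lx\in\operatorname{aff}T(x)$ for all $x$.*

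*Proof* We identify $\mathbb R^4$ with $X$ and $\mathbb R^6$ with $W$.

**The support function.** For $v\ne w$, call a pair $i$ *exceptional for* $(v,w)$ if $w\in i$ and $v\notin i$. In that case $x^i_v=0$ and $\xi^i_{vw}=0$, so
$$x_v^2\xi_{vw}^2\le d_i(x)^2d_i(\xi)^2.\tag{6}$$
Three pairs are exceptional for $(v,w)$. By Lemma 4.1, the tensors of the other seven pairs are independent. So there is a bilinear form $\lambda_{vw}$ on $X\times W$ with $\lambda_{vw}(x^i,\xi^i)=1$ for each of those seven pairs. Put
$$H(x,\xi)=\sum_{v\ne w}\lambda_{vw}(x,\xi)\,x_v^2\,\xi_{vw}^2 .$$
Define $o=H/g^2$ where $g>0$. Where $g=0$, put $o(\alpha x^i,\beta\xi^i)=\alpha\beta$, and $o=0$ if $x=0$ or $\xi=0$. Finally let
$$s=Cg+o,$$
with $C$ to be chosen. Note that $s(\alpha x,\xi)=s(x,\alpha\xi)$ for all real $\alpha$.

**The main estimate.** For each $i$, fix a bilinear form $\lambda^i$ with $\lambda^i(x^i,\xi^i)=1$. We claim that (5) implies
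$$|H-\lambda^ig^2|\le c\,g^3.\tag{7}$$
The left side is the absolute value of $\sum_{v\ne w}(\lambda_{vw}-\lambda^i)x_v^2\xi_{vw}^2$. We bound each term.

If $i$ is not exceptional for $(v,w)$, the form $\lambda_{vw}-\lambda^i$ vanishes at $(x^i,\xi^i)$. It is then bounded in absolute value by $c(|x|d_i(\xi)+d_i(x)|\xi|)\le cg$, while $x_v^2\xi_{vw}^2\le g^2$.

If $i$ is exceptional, then by (6) and (5) the term is at most
$$c\,|x||\xi|\,d_i(x)^2d_i(\xi)^2=c\,\big(|x|d_i(\xi)\big)\big(d_i(x)|\xi|\big)\big(d_i(x)d_i(\xi)\big)\le c\,g^3 .$$
This proves (7).

**The values.** Fix $x\ne0$, and choose $i$ by Lemma 4.2. Write $g(x,\xi)=|P\xi|$, where $P:W\to\mathbb R^k$ is linear and onto, with $1\le k\le6$. By (7), the cubic form $\xi\mapsto(H-\lambda^ig^2)(x,\xi)$ is bounded on each line parallel to $\ker P$, hence constant there. So it equals $G(P\xi)$ for a cubic form $G$ with $|G(u)|\le c|u|^3$. Therefore
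$$s(x,\xi)=\lambda^i(x,\xi)+C|P\xi|+G(P\xi)/|P\xi|^2.\tag{8}$$
This also holds where $P\xi=0$, with the last term read as $0$. Indeed, if $\xi\ne0$ there, then (5) forces $(x,\xi)=(\alpha x^i,\beta\xi^i)$, and both sides equal $\alpha\beta$.

The constant $c$ does not depend on $x$. By Lemma 2.2, one sufficiently large $C$ makes $s(x,\cdot)$ the support function of a set $T(x)\in\overline{\mathcal M}_6(K)$ for every $x\neq0$. Put $T(0)=\{0\}$. By (8), all the values are $\varepsilon$-ellipsoidal once $C\ge c/\varepsilon$.

**Convexity in $x$.** Fix $\xi\ne0$, and use the second half of Lemma 4.2. The same argument gives (8) with the roles of $x$ and $\xi$ exchanged. By Lemma 2.2, $s(\cdot,\xi)$ is a support function, and in particular subadditive, for all $C$ above a bound independent of $\xi$. Thus $T(x+x')\subseteq T(x)+T(x')$. The identity $s(\alpha x,\xi)=s(x,\alpha\xi)$ gives $T(\alpha x)=\alpha T(x)$. So $T$ is an odd fan.

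**Infeasibility.** We have $s(x^i,\pm\xi^i)=\pm1$, so $T(x^i)$ lies in the hyperplane $\langle\xi^i,\cdot\rangle=1$. If $L$ were linear with $Lx^i\in\operatorname{aff}T(x^i)$ for all ten pairs, then $\sum_i\langle\xi^i,Lx^i\rangle=10$. By Lemma 4.1, this sum is $0$. ∎

Combining the four theorems gives the characterization.

**Theorem 4.3** *For a nonempty compact convex set $K\subseteq\mathbb R^d$, the following are equivalent.*

1. *$K$ is centrally symmetric.*
2. *For every $m$ and every index set, each consistent system with sets in $\overline{\mathcal M}_m(K)$ is feasible.*
3. *There is an integer $r$ with the following property. If a finite consistent system has sets in $\mathcal M_2(K)$ and all its subsystems with at most $r$ indices are feasible, then some $y$ satisfies $y_i-y_j\in\operatorname{aff}T_{ij}$ for all $i,j$.*
4. *For every $m$ and every real vector space $E$, each odd fan on $E$ with values in $\overline{\mathcal M}_m(K)$ has a linear selection.*
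5. *For each odd fan on $\mathbb R^4$ with values in $\overline{\mathcal M}_6(K)$, some linear map $L$ satisfies $Lx\in\operatorname{aff}T(x)$ for all $x$.*

*Proof* Affine images, Minkowski sums and Hausdorff limits preserve central symmetry. So 1 implies 2 by Theorem 3.1, and 1 implies 4 by Theorem 4.1. Clearly 2 implies 3, and 4 implies 5. If 1 fails, then 3 fails by Theorem 3.2 with $2n>r$, and 5 fails by Theorem 4.2. ∎

Finally we translate the results into the language of [8]. Let $\Lambda=\{x=0\}$ in the projective space with coordinates $[x:y]$, where $x\in\mathbb R^k$ and $y\in\mathbb R^m$. A closed set $A$ disjoint from $\Lambda$ is *$\Lambda$-convex-concave* if its sections $T(x)=\{y:[x:y]\in A\}$, $x\ne0$, are convex and its projection from each hyperplane of $\Lambda$ has an open convex complement.

The sections are compact. They are also nonempty, since a convex set contains no projective line. For the hyperplane $\xi^\perp$, the complement of the projection is the projectivization of the cone $\{(x,t):t>s_{T(x)}(\xi)\}$, where $T(0)=\{0\}$. So the conditions say that $T$ is an odd fan. The projective subspaces of dimension $k-1$ in $A$ are the graphs of its linear selections. The conjecture of [8] asserts that such a subspace exists.

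**Corollary 4.1** *In every dimension, the conjecture holds for those $\Lambda$-convex-concave sets whose sections $T(x)$ are centrally symmetric for all $x$ in some nonempty open set. For each $K$ that is not centrally symmetric, it fails for a set in $\mathbb RP^9$ with sections in $\overline{\mathcal M}_6(K)$. For that set, the required subspace does not exist even after each section is replaced by its affine hull.*

*Proof* Apply Theorems 4.1 and 4.2. ∎

**Remark** Both converses use Minkowski sums. We do not decide what happens when each set must be a single affine image of $K$. We also do not claim that the dimensions 4 and 6 in Theorem 4.2 are the least possible.

## References

1. Dechter, R., Meiri, I., Pearl, J.: Temporal constraint networks. Artif. Intell. **49**, 61–95 (1991)
2. Dunford, N., Schwartz, J.T.: Linear Operators, Part I. Interscience, New York (1958)
3. Fan, K.: A minimax inequality and applications. In: Shisha, O. (ed.) Inequalities III, pp. 103–113. Academic Press, New York (1972)
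4. Fefferman, C., Shvartsman, P.: Sharp finiteness principles for Lipschitz selections. Geom. Funct. Anal. **28**, 1641–1705 (2018)
5. Fréchet, M.: Une définition fonctionnelle des polynômes. Nouv. Ann. Math. **9**, 145–162 (1909)
6. Ioffe, A.D.: A new proof of the equivalence of the Hahn–Banach extension and the least upper bound properties. Proc. Am. Math. Soc. **82**, 385–389 (1981)
7. Ioffe, A.D.: Nonsmooth analysis: differential calculus of nondifferentiable mappings. Trans. Am. Math. Soc. **266**, 1–56 (1981)
8. Khovanskii, A., Novikov, D.: L-convex-concave sets in real projective space and L-duality. arXiv:math/0203203 (2002)
9. Khovanskii, A., Novikov, D.: Convex-concave body in $\mathbb RP^3$ contains a line. arXiv:math/0203200 (2002)
10. Khovanskii, A., Novikov, D.: On affine hypersurfaces with everywhere nondegenerate second quadratic form. arXiv:math/0203202 (2002)
11. Lin, L.J.: Mathematical programming with system of equilibrium constraints. J. Glob. Optim. **37**, 275–286 (2007)
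12. Lin, L.J., Still, G.: Mathematical programs with equilibrium constraints: the existence of feasible points. Optimization **55**, 205–219 (2006)
13. Lindenstrauss, J.: On nonlinear projections in Banach spaces. Mich. Math. J. **11**, 263–287 (1964)
14. Maxwell, J.C.: On reciprocal figures and diagrams of forces. Philos. Mag. **27**, 250–261 (1864)
15. Nachbin, L.: A theorem of the Hahn–Banach type for linear transformations. Trans. Am. Math. Soc. **68**, 28–46 (1950)
16. Protasov, V.Yu.: On linear selections of convex set-valued maps. Funct. Anal. Appl. **45**, 46–55 (2011)
17. Schneider, R., Schuster, F.E.: Rotation invariant Minkowski classes of convex bodies. Mathematika **54**, 1–13 (2007)
18. Zaslavskii, A.Ya.: Existence of a linear selector of a superlinear multivalued mapping. Math. Notes **29**, 285–290 (1981)
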